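# A Short Proof of the Eigen-gap in Matrix Factor Models? Two Flattenings Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Kong, Trapani and Yu (2021) base their tests for row and column factors on an almost sure eigen-gap in two sample second moment matrices, one flattened and one projected. This paper derives both gaps from Weyl's inequality and two short lemmas on the noise. The spectral norm of the noise increases with each sample size, so it need only be studied at powers of two. The effect of estimating the projection is bounded by the smaller of the norms of two flattenings of the noise, so a crude bound on the initial estimator is enough. No product of factors and errors is ever estimated, and nothing is assumed about their dependence. The rates are slightly sharper than the original ones, with no restriction on the relative growth of the dimensions. In one boundary case the original statement omits a constant, which is shown to be necessary. The "strong" decision rule and the consistency of the estimated number of factors are obtained as consequences.

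*Key words:* Matrix factor model; Eigen-gap; Projection estimation; Almost sure rates; Randomised tests.

## 1 Introduction

A matrix time series records a $p_1\times p_2$ array $X_t$ at each date $1\le t\le T$, such as a set of economic indicators for a set of countries. Common movements may run along the rows, the columns, both or neither. Which case holds determines how the dimension of the data should be reduced.

### 1.1 The two-way factor model

Following Wang, Liu and Chen (2019), with the boundary conventions of He, Kong, Trapani and Yu (2021; henceforth HKTY), write

$$
X_t=G_t+E_t,\qquad 
G_t=\begin{cases}RF_tC', & k_1>0,\ k_2>0,\\ RF_t, & k_1>0,\ k_2=0,\\ F_tC', & k_1=0,\ k_2>0,\\ 0, & k_1=k_2=0.\end{cases}
$$

The loadings $R$ and $C$ are $p_1\times k_1$ and $p_2\times k_2$, the factors $F_t$ have conformable size, and $E_t=(e_{ij,t})$ is the noise. The flattened second moment matrices are

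$$
M_c=\frac1{Tp_2}\sum_tX_tX_t',\qquad M_r=\frac1{Tp_1}\sum_tX_t'X_t .
$$

When $k_2>0$, let $Q$ contain $k_2$ leading orthonormal eigenvectors of $M_r$. The projected matrix of Yu, He, Kong and Zhang (2022) is

$$
\widetilde M_c=\frac1{Tp_2}\sum_tX_tQQ'X_t' .
$$

Trapani (2018) used almost sure eigenvalue rates to test for the number of factors in vector data. HKTY obtained sharper rates for $M_c$ and $\widetilde M_c$, and their result for $\widetilde M_c$ is also the starting point of the change-point procedure in He et al. (2024). For vector models and convergence in probability, Bai and Ng (2020) shortened the classical theory by working with matrix norms. The present paper has a similar aim.

### 1.2 The result of interest and the contribution of this paper

The main result of HKTY, on which all their inference rests, is the almost sure eigen-gap of their Theorems 1 and 2. As their main text explains, their route requires a maximal inequality for products of factors, several moment conditions on products of factors and errors, and a rate for the initial estimator that relies on Lemma B.3 of Yu et al. (2022). My comparison is with that description, since I have not seen their supplement. I know of no later proof.

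The proof given here needs none of these three ingredients, for two reasons.

1. **Monotonicity.** On the scale of singular values, the noise enters through its spectral norm, which cannot decrease when rows, columns or dates are added. A variance bound at powers of two therefore gives an almost sure bound at all sizes.
2. **Two flattenings.** The error caused by estimating $Q$ is controlled by either flattening of the noise. Taking the smaller bound makes a first-order estimate of $Q$ sufficient for the full rate.

The individual tools are classical. Monotone interpolation between geometric sample sizes is familiar from Etemadi (1981), and almost sure rates for multi-index arrays are used by Barigozzi and Trapani (2018). The dyadic splitting in Lemma 2 is standard (see Móricz, 1976), and the variance calculations are of the kind found in Yu et al. (2022). The bound on $Q$ is an elementary case of Wedin (1972). Splitting projected noise along the true subspace is customary in the analysis of orthogonal iteration (Zhang and Xia, 2018; Luo et al., 2021). The contribution is their combination, which removes all factor–error cross terms.

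Section 2 states the eigen-gap, Section 3 gives its consequences for inference, and Section 4 concludes. Appendices A and B contain the whole proof of the eigen-gap. Appendix C serves only Section 3.

As for notation, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $|Z|_r=(\mathbb E|Z|^r)^{1/r}$. The $j$-th largest eigenvalue and singular value are $\lambda_j(\cdot)$ and $s_j(\cdot)$. The letter $c$ denotes a positive non-random constant that may vary. Limits are taken as $\min\{p_1,p_2,T\}\to\infty$, and asymptotic statements about random quantities hold almost surely. For arbitrary $\epsilon>0$, put

$$
N=p_1p_2T,\qquad L=(\ln p_1\ln p_2\ln T)^{1/2+\epsilon}.
$$

## 2 Spectra

### 2.1 Assumptions

The numbers $k_1,k_2$ are fixed and the loadings are non-random. As the notation indicates, a larger sample extends a smaller one: $e_{ij,t}$ and the rows of $C$ do not change with $(p_1,p_2,T)$.

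**Assumption 1.** The following hold, with $\Sigma_1,\Sigma_2$ non-random and positive definite.

(a) Whenever these matrices are present, $R'R/p_1\to I_{k_1}$, $C'C/p_2\to I_{k_2}$, and $C$ has bounded entries.

(b) If $k_1,k_2>0$, then $T^{-1}\sum_tF_tF_t'\to\Sigma_1$ and $T^{-1}\sum_tF_t'F_t\to\Sigma_2$.

(c) If $k_1=0<k_2$, then $(Tp_1)^{-1}\sum_tF_t'F_t\to\Sigma_2$ and, eventually, $\|T^{-1}\sum_tF_tF_t'\|\le c(1+p_1/T)$. If $k_2=0<k_1$, the transposed conditions hold, with limit $\Sigma_1$.

**Assumption 2.** The errors have finite fourth moments and, uniformly in the sizes and the free indices:

(a) $\sum_{l,h}|\mathbb E(e_{ij,t}e_{lh,t})|\le c$;

(b) $\sum_{s,h}|\mathrm{Cov}(e_{ij,t}e_{lj,t},e_{ih,s}e_{lh,s})|\le c$ and $\sum_{s,l}|\mathrm{Cov}(e_{ij,t}e_{ih,t},e_{lj,s}e_{lh,s})|\le c$;

(c) $\sum_{s,g}|\mathrm{Cov}(e_{ij,t}e_{lh,t},e_{ij,s}e_{lg,s})+\mathrm{Cov}(e_{lj,t}e_{ih,t},e_{lj,s}e_{ig,s})|\le c$.

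Both assumptions follow from those of HKTY. Assumption 1 is contained in their B1(ii), B1(iv) and B2. The sums in Assumption 2 are sub-sums of those in B3(ii)(a), B3(iii)(a) and B3(iii)(b), respectively. Their B1(i), B1(iii) and B4 are not used, nor are eighth moments or distinct eigenvalues.

The convention on nested samples is needed for the original statements too. Suppose that pure noise is drawn independently for each size, as one common random sign with probability $1/N$ and as independent signs otherwise. All the moment conditions hold. Yet the second Borel–Cantelli lemma gives $\lambda_1(M_c)=p_1$ for infinitely many sizes with $p_2,T\in[p_1,2p_1]$.

### 2.2 The spectra of $M_c$ and $M_r$

Let $\widehat\lambda_j=\lambda_j(M_c)$. The result for $M_r$ follows by transposition.

**Theorem 1.** *Let Assumptions 1 and 2(a)–(b) hold. If $k_1>0$, then*

$$
\widehat\lambda_j/p_1\to\lambda_j(\Sigma_1)>0\qquad(j\le k_1),\tag{1}
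$$

$$
\widehat\lambda_j\le c+o\Big(\frac{p_1}{\sqrt{Tp_2}}L\Big)\qquad(j>k_1).\tag{2}
$$

*If $k_1=0$, then*

$$
\widehat\lambda_j\le c\Big(1+\frac{p_1}{T}\Big)+o\Big(\frac{p_1}{\sqrt{Tp_2}}L\Big)\qquad(j\ge1).\tag{3}
$$

This is Theorem 1 of HKTY, with the limits identified and with $\ln p_1$ in place of $\ln^2p_1$. They display (2) and (3) as equalities, but their introduction describes the result as an upper bound, and it has to be read that way. For instance, take $p_2=T=p_1^2$ and independent Gaussian errors with variance 1 in odd rows and 2 in even rows. The non-spiked eigenvalues then accumulate at both 1 and 2.

### 2.3 The spectra of projected covariance matrices

Let $\widetilde\lambda_j=\lambda_j(\widetilde M_c)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $k_2>0$. If $k_1>0$, then*

$$
\widetilde\lambda_j/p_1\to\lambda_j(\Sigma_1)>0\qquad(j\le k_1),\tag{4}
$$

$$
\widetilde\lambda_j=o\Big(\Big(\frac1{p_2}+\frac{p_1}{\sqrt{Tp_2}}\Big)L+\frac{L^2}{T}\Big)\qquad(j>k_1).\tag{5}
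$$

*If $k_1=0$, every $\widetilde\lambda_j$ satisfies the bound (3). In both cases,*

$$
p_1^{-1}\operatorname{tr}\widetilde M_c\to\operatorname{tr}\Sigma_2 .\tag{6}
$$

The rate (5) implies that of HKTY, which is $o(\rho_\epsilon)$ for all $\epsilon>0$, where

$$
\rho_\epsilon=\Big(\frac1{p_2}+\frac1T+\frac{p_1}{\sqrt{Tp_2}}\Big)(\ln^2p_1\ln p_2\ln T)^{1+\epsilon}.
$$

For $k_1=0$, HKTY state $\widetilde\lambda_j=O(p_1/T)+o(\rho_\epsilon)$, with no constant term. This is false in general: the right-hand side vanishes when $p_2=T=p_1^2$, whereas (6) gives $\liminf\widetilde\lambda_1\ge\operatorname{tr}\Sigma_2>0$. Their formula can hold only if $p_1/T+\rho_\epsilon$ stays away from zero for each $\epsilon$, and in that case it follows from (3). Theorem 2 thus recovers it whenever it is true.

## 3 Inference on the number of factors

### 3.1 The randomised tests

Let $\lambda_j$ stand for $\widehat\lambda_j$ or, when $k_2>0$, for $\widetilde\lambda_j$. Let $\bar\lambda$ be the mean of the corresponding $p_1$ eigenvalues. To test $k_1\ge j$ against $k_1<j$, HKTY use

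$$
\phi_j=\exp\big(p_1^{-\delta}\lambda_j/\bar\lambda\big)-1,\qquad p_1^{\delta}=p_1^{\varepsilon}\max\{1,\,p_1/\sqrt{Tp_2}\},
$$

with a small $\varepsilon\in(0,1)$. When the alternative $k_1=0$ is to be detected, $p_1/T$ is included in the maximum.

For each $j$, take an infinite array of independent $N(0,1)$ variables $\eta_s^{(m)}$, independent of the data. Let $\mu$ be a continuous probability distribution with finite second moment, and let $c_\alpha$ be the upper $\alpha$-quantile of $\chi^2_1$. Define

$$
\nu_s(u)=\frac1{\sqrt M}\sum_{m=1}^M\Big(2\cdot\mathbf 1\big[\sqrt{\phi_j}\,\eta^{(m)}_s\le u\big]-1\Big),\qquad
\Psi_s=\int\nu_s^2\,d\mu,\qquad 
\mathcal Q_j=\frac1S\sum_{s=1}^S\mathbf 1[\Psi_s\le c_\alpha].
$$

**Assumption 3.**

(a) $\sum_{s,l,h}|\mathrm{Cov}(e_{ij,t}^2,e_{lh,s}^2)|\le c$ and $\mathbb E\sum_t\|E_t\|_F^2\ge N/c$.

(b) The sizes $p_1,p_2,T,S$ are indexed by $M=1,2,\dots$ and diverge. Further, $S/M$ has a finite positive limit, and $M\exp(-\epsilon_0p_1^{1-\delta})\to0$ for a sufficiently small $\epsilon_0>0$.

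Part (a) follows from B3(iii)(a) and B3(iv) of HKTY, the latter read uniformly in the sizes. The last condition in (b) has the form of the restriction in their Proposition 1. Their Theorem 3 does not repeat it, but some such restriction is necessary. Indeed $\phi_j<e^{p_1}$, so with $M=S=T\ge e^{2p_1}$ the conditional mean of $\nu_s(u)$ diverges for every $u\neq0$, and true nulls are rejected.

### 3.2 The "strong" rule

**Theorem 3.** *Let Assumptions 1–3 hold. If $j\le k_1$, then almost surely, for either sign,*

$$
\limsup_{M\to\infty}\ \pm\frac{\mathcal Q_j-(1-\alpha)}{\sqrt{2\alpha(1-\alpha)S^{-1}\ln\ln S}}=1 .\tag{7}
$$

*If $j>k_1$, then almost surely $\mathcal Q_j=0$ for all large $M$.*

HKTY express (7) with the symbol $\Omega_{a.s.}$. Here that symbol must denote an upper limit, since (7) shows that the ratio does not converge.

### 3.3 Determining the number of common factors

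Choose $f(S)\to0$ with $f(S)/\sqrt{S^{-1}\ln\ln S}\to\infty$. Test $j=1,\dots,k_{\max}$ in turn, stopping at the first $j$ with $\mathcal Q_j<1-\alpha-f(S)$. Estimate $k_1$ by $j-1$, or by $k_{\max}$ if there is no such $j$.

**Theorem 4.** *Let Assumptions 1–3 hold, with $k_1\le k_{\max}$. Almost surely, the estimate based on $M_c$ equals $k_1$ for all large $M$. If $k_2>0$, so does the estimate based on $\widetilde M_c$.*

In particular, for almost every realisation of the data, the conditional probability of a correct estimate tends to one.

## 4 Discussion and conclusions

The eigen-gap depends on the noise through three norms: those of its two flattenings and that of its projection on the true column space. The rest of the argument is deterministic. This is why arbitrary dependence between factors and errors is allowed. It also means that better bounds on these norms, under stronger assumptions on the noise, can be inserted directly into (11) and (13) below.

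## Appendix A. Technical lemmas

For a sequence $A=(A_t)_{t\le T}$ of matrices, write $AB=(A_tB)_{t\le T}$ and define the two flattenings

$$
A^c=N^{-1/2}(A_1,\dots,A_T),\qquad A^r=N^{-1/2}(A_1',\dots,A_T').
$$

Put $a=\|E^c\|$ and $b=\|E^r\|$. When $k_2>0$, put $P=C(C'C)^{-1}C'$.

**Lemma 1.** *Let $Z_n$ be non-decreasing in each coordinate of $n=(p_1,p_2,T)$. Suppose $Z_n\le u_n+D_n$ with $|D_n|_2\le v_n$. Here $u_n\ge0$ and $v_n>0$ are non-random, non-decreasing, and grow by at most a constant factor when $n$ is doubled. Then $Z_n\le cu_n+o(v_nL)$.*

*Proof.* Summing over $n=(2^i,2^j,2^k)$ with $i,j,k\ge1$ gives

$$
\mathbb E\sum_n\frac{D_n^2}{v_n^2L^2}\le c\sum_{i,j,k}(ijk)^{-1-2\epsilon}<\infty .
$$

Hence $D_n=o(v_nL)$ along these sizes. For general $n$, round each coordinate up to a power of two. This does not decrease $Z_n$, and it changes $u_n$, $v_n$ and $L$ by bounded factors. ∎

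**Lemma 2.** *Under Assumption 2(a)–(b),*

$$
a^2\le\frac c{p_1}+o\Big(\frac L{\sqrt{Tp_2}}\Big),\qquad b^2\le\frac c{p_2}+o\Big(\frac L{\sqrt{Tp_1}}\Big),\tag{8}
$$

*and $a,b\to0$. If also $k_2>0$ and Assumptions 1(a) and 2(c) hold, then*

$$
p_1\|(EP)^c\|^2=o\Big(\Big(\frac1{p_2}+\frac{p_1}{\sqrt{Tp_2}}\Big)L\Big).\tag{9}
$$

*Proof.* Every symmetric random matrix $W$ satisfies

$$
\|W\|\le\max_i\sum_l|\mathbb EW_{il}|+D,\qquad D=\|W-\mathbb EW\|_F,\qquad |D|_2^2=\sum_{i,l}\mathrm{Var}\,W_{il}.\tag{10}
$$

*The bounds (8).* Take $W=\sum_tE_tE_t'$. By Assumption 2(a)–(b), each row sum and each variance in (10) is at most $cTp_2$. Also $\|W\|=Na^2=\|(E_1,\dots,E_T)\|^2$ is non-decreasing in $n$, because passing to a submatrix cannot increase the norm. Lemma 1 with $u_n=cTp_2$ and $v_n=cp_1\sqrt{Tp_2}$ gives the bound on $a$. Transposition gives the bound on $b$.

*Convergence to zero.* A second bound is needed when $p_1$ is very large. Apply (10) to each term on the right of $Na^2\le\sum_t\|E_t'E_t\|$; the row sums and variances are now at most $cp_1$. Lemma 1 with $u_n=cTp_1$ and $v_n=cTp_2\sqrt{p_1}$ gives

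$$
a^2\le c/p_2+o(L/\sqrt{p_1}).
$$

Use this when $p_1\ge Tp_2$, and (8) otherwise. It follows that $a\to0$, and by symmetry $b\to0$.

*The bound (9).* Fix a column $\gamma$ of $C$. For an interval $J\subset\{1,\dots,p_2\}$, let $Y_J$ be the $p_1\times T$ matrix with entries $y_{it}=\sum_{j\in J}\gamma_je_{ij,t}$, and take $W=Y_JY_J'$. By Assumption 2(a), the row sums in (10) are at most $cT|J|$. Expanding the variances and using Assumption 2(c),

$$
\mathrm{Var}\Big(\sum_te_{ij,t}y_{lt}\Big)+\mathrm{Var}\Big(\sum_te_{lj,t}y_{it}\Big)\le cT|J| .
$$

Since $W_{il}=\sum_{j\in J}\gamma_j\sum_te_{ij,t}y_{lt}$, Minkowski's inequality gives $\mathrm{Var}\,W_{il}\le cT|J|^3$. Therefore

$$
\mathbb E\|Y_J\|^4\le c\big(T^2|J|^2+p_1^2T|J|^3\big)\le c\,(|J|/p_2)^2v_n^2,\qquad v_n=Tp_2+p_1T^{1/2}p_2^{3/2}.
$$

The variable $Z_n^\gamma=\max_{m\le p_2}\|Y_{\{1,\dots,m\}}\|^2$ is non-decreasing in $n$. The binary expansion of $m$ splits $\{1,\dots,m\}$ into dyadic intervals of distinct lengths, and $\{1,\dots,p_2\}$ contains at most $p_2/2^k$ dyadic intervals of length $2^k$. Bounding the largest fourth power at each length by the sum gives

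$$
\big|\sqrt{Z_n^\gamma}\big|_4\le\sum_{k:\,2^k\le p_2}\Big(\frac{p_2}{2^k}\cdot c\,\frac{4^k}{p_2^2}\,v_n^2\Big)^{1/4}\le c\sqrt{v_n}.
$$

So $|Z_n^\gamma|_2\le cv_n$, and Lemma 1 with $u_n=0$ gives $Z_n^\gamma=o(v_nL)$. Eventually $P\preceq2CC'/p_2$, so $p_1\|(EP)^c\|^2\le2(Tp_2^2)^{-1}\sum_\gamma Z_n^\gamma$. This proves (9). ∎

## Appendix B. Proofs of the main results

Weyl's inequality states that $|s_j(A+B)-s_j(A)|\le\|B\|$ for matrices of equal size.

**Proof of Theorem 1.** Since $M_c/p_1=X^c(X^c)'$, Weyl's inequality gives

$$
\Big|\sqrt{\widehat\lambda_j/p_1}-s_j(G^c)\Big|\le a .\tag{11}
$$

If $k_1>0$, write $G_t=RH_t$, where $H_t$ is $F_tC'$ or $F_t$. Then $G^c$ has rank at most $k_1$, and its first $k_1$ squared singular values are the eigenvalues of

$$
(R'R/p_1)^{1/2}\Big(\frac1{Tp_2}\sum_tH_tH_t'\Big)(R'R/p_1)^{1/2}.
$$

This matrix tends to $\Sigma_1$ by Assumption 1. As $a\to0$, (1) follows. For $j>k_1$, (11) reads $\widehat\lambda_j\le p_1a^2$, and (8) gives (2).

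If $k_1=0$, either $G=0$ or Assumption 1 gives $p_1\|G^c\|^2\le c(1+p_1/T)$. Thus (3) follows from $\widehat\lambda_j\le2p_1\|G^c\|^2+2p_1a^2$. ∎

**Proof of Theorem 2.** For any sequence $A$ and matrix $B$,

$$
\|(AB)^c\|\le\|A^c\|\,\|B\|\qquad\text{and}\qquad\|(AB)^c\|\le\|A^r\|\,\|B\|_F .\tag{12}
$$

The first inequality holds because $BB'\preceq\|B\|^2I$, and the second because $\|(AB)^c\|_F=\|B'A^r\|_F$.

The columns of $Q$ are leading left singular vectors of $X^r$. Hence $X^rV=Q\Delta$, where $V$ has orthonormal columns and $\Delta$ is the diagonal matrix of the $k_2$ largest singular values. By (1) applied to $M_r$, the diagonal entries of $\Delta^2$ tend to the eigenvalues of $\Sigma_2$. Since $p_1^{-1}\operatorname{tr}\widetilde M_c=\|Q'X^r\|_F^2=\operatorname{tr}\Delta^2$, this proves (6).

Next, $QQ'\preceq I$ gives $\widetilde\lambda_j\le\widehat\lambda_j$, which settles the case $k_1=0$.

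Let $k_1>0$. As $(I-P)G^r=0$, we have $(I-P)Q=(I-P)E^rV\Delta^{-1}$. So, eventually,

$$
\theta:=\|(I-P)Q\|_F\le cb .
$$

*The leading eigenvalues.* We have

$$
XQQ'-G=EQQ'-GP(I-QQ'),\qquad \|P(I-QQ')\|_F^2=k_2-\operatorname{tr}(Q'PQ)=\theta^2 .
$$

The singular values of $(XQQ')^c$ are $(\widetilde\lambda_j/p_1)^{1/2}$. By Weyl's inequality and (12), they differ from those of $G^c$ by at most $a+\|G^c\|\theta\to0$. This proves (4).

*The remaining eigenvalues.* The matrix $(GQ)^c$ has rank at most $k_1$. Split $EQ=EPQ+E(I-P)Q$, and apply both parts of (12) to the last term. For $j>k_1$, Weyl's inequality gives

$$
\sqrt{\widetilde\lambda_j/p_1}\le\|(EQ)^c\|\le\|(EP)^c\|+c\,b\min\{a,b\}.\tag{13}
$$

The first term is covered by (9). For the second, consider which of the two terms bounding $b^2$ in (8) is larger.

- If it is the first, then $b^2\le c/p_2$, and so $p_1a^2b^2\le(c/p_2)\big(1+p_1L/\sqrt{Tp_2}\big)$ eventually.
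- If it is the second, then $b^2=o(L/\sqrt{Tp_1})$, and so $p_1b^4=o(L^2/T)$.

In either case $p_1b^2\min\{a,b\}^2$ is of the order claimed in (5). ∎

## Appendix C. Proofs for Section 3

The idea is to trap $\mathcal Q_j$ between two quantities that do not depend on the data. Three classical facts are used.

- **Bernstein's inequality.** A sum of independent centred variables bounded by 2, with variance at most $v$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+4y/3)\}$. For $y=\sqrt{2vx}$ and $x=o(v)$, this is $2e^{-x(1+o(1))}$.
- **The Berry–Esseen theorem.** Consider $m$ i.i.d. bounded variables with variance bounded away from zero. The distribution function of their standardised sum is uniformly within $c/\sqrt m$ of the standard normal one.
- **The binomial bound.** A sum of $m$ independent fair signs takes any given value with probability at most $m^{-1/2}$.

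Let $B_s(M)=\sum_{m\le M}(2\cdot\mathbf 1[\eta_s^{(m)}\le0]-1)$. For a fixed $d\in\{-1,1\}$, put

$$
\xi_s(M)=\mathbf 1[B_s(M)^2\le c_\alpha M+d],\qquad U_d(S,M)=\sum_{s\le S}\big(\xi_s(M)-\mathbb E\xi_s(M)\big).
$$

By Berry–Esseen, $\mathbb E\xi_s(M)=1-\alpha+O(M^{-1/2})$. Write $\sigma^2=\alpha(1-\alpha)$.

**Lemma 3.** *If $S=S(M)$ and $S/M$ has a finite positive limit, then for either sign $\limsup_M\pm U_d(S,M)/\sqrt{2\sigma^2S\ln\ln S}=1$ almost surely.*

*Proof.* This is the usual blocking argument, with one extra step because the summands change with $M$. Write $U=U_d$.

Let $M'>M$. If $\xi_s(M)\ne\xi_s(M')$, then $|B_s(M)|$ lies within $|B_s(M')-B_s(M)|+\sqrt{c_\alpha(M'-M)}$ of $\sqrt{c_\alpha M+d}$. By independence of increments and the binomial bound, this has probability at most $c\sqrt{(M'-M)/M}$. Hence, for $z=(S,M)$ and $h\le1$,

$$
\mathrm{Var}\big(U(z')-U(z)\big)\le cS\sqrt h\qquad\text{whenever } z\le z'\le(1+h)z .
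$$

*Upper bound.* Fix $h\in(0,1)$. For $2^k\le M<2^{k+1}$, let $z_0=(S(M),M)$. Round its coordinates down to the grid $\{\lceil(1+k^{-2})^i\rceil\}_i$ to get $z_1$. Round $z_1$ down to the grid $\{\lceil(1+h)^i\rceil\}_i$ to get $z_2$. These three points take $2^k$, $O(k^4)$ and $O(h^{-2})$ values, respectively.

Apply Bernstein's inequality with $x=k$, $6\ln k$ and $(1+h)\ln k$. By a union bound and Borel–Cantelli, eventually

$$
|U(z_0)-U(z_1)|\le c\sqrt S,\qquad |U(z_1)-U(z_2)|\le ch^{1/4}\sqrt{S\ln k},
$$

$$
|U(z_2)|\le(1+o(1))\sqrt{2(1+h)\sigma^2S\ln k}.
$$

Since $\ln k\sim\ln\ln S$, letting $h\downarrow0$ gives the upper bound.

*Lower bound.* Take $M_k=k!$ and $S_k=S(M_k)$, so that $S_{k-1}/S_k\to0$ and $\ln\ln S_k\sim\ln k$. For large $k$, the variables $V_k=U(S_k,M_k)-U(S_{k-1},M_k)$ are independent centred binomials. By Berry–Esseen,

$$
\mathbb P\big(\pm V_k>(1-h)\sqrt{2\sigma^2S_k\ln k}\big)\ge k^{-(1-h)^2+o(1)}-cS_k^{-1/2}.
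$$

These probabilities have infinite sum, so the events occur infinitely often. Bernstein's inequality with $x=2\ln k$ gives $U(S_{k-1},M_k)=O(\sqrt{S_{k-1}\ln k})$, which is negligible. Let $h\downarrow0$. ∎

**Proof of Theorem 3.** *The normalisation.* We first show that eventually $1/c\le\bar\lambda\le c$. For $\widetilde M_c$ this is (6). For $M_c$, we have $\bar\lambda=\|X^c\|_F^2=\|X^r\|_F^2$.

The variable $Z_n=\sum_t\|E_t\|_F^2$ is non-decreasing, has mean between $N/c$ and $cN$, and has variance at most $cN$. The proof of Lemma 1 with $D_n=|Z_n-\mathbb EZ_n|$, rounding both up and down, gives $1/c\le\|E^c\|_F^2\le c$ eventually. This suffices when $G=0$. Otherwise $\|G^c\|_F$ is bounded by Assumption 1, which gives the upper bound. The lower bound follows from (1), applied to $M_c$ or $M_r$.

*The null.* Let $j\le k_1$. By (1) or (4), $\ln(1+\phi_j)\ge p_1^{1-\delta}/c$ eventually. Assumption 3(b) then gives $\phi_j\ge M^{11}$ eventually.

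The event that $|\eta_s^{(m)}|\le M^{-4}$ for some $s\le S$ and $m\le M$ has probability $O(M^{-2})$, so it eventually fails. From then on, $\nu_s(u)=B_s(M)/\sqrt M$ whenever $|u|\le M^{-4}\sqrt{\phi_j}$. Both $\nu_s^2$ and $B_s(M)^2/M$ lie in $[0,M]$, so Chebyshev's inequality for $\mu$ gives, eventually and for all $s\le S$,

$$
|M\Psi_s-B_s(M)^2|\le M^2\,\mu\big(|u|>M^{-4}\sqrt{\phi_j}\big)\le cM^{10}/\phi_j\le1 .
$$

Therefore

$$
\frac{U_{-1}(S,M)}S-\frac c{\sqrt M}\le\mathcal Q_j-(1-\alpha)\le\frac{U_{1}(S,M)}S+\frac c{\sqrt M},
$$

and Lemma 3 gives (7).

*The alternative.* Let $j>k_1$. Since $\widetilde\lambda_j\le\widehat\lambda_j$, Theorem 1 and the definition of $\delta$ give, eventually,

$$
p_1^{-\delta}\lambda_j\le cp_1^{-\varepsilon}+Lp_1^{-\varepsilon}\min\{1,p_1/\sqrt{Tp_2}\}\le cp_1^{-\varepsilon}+L\max\{p_1,\sqrt{Tp_2}\}^{-\varepsilon}\to0 .
$$

Thus $\phi_j\to0$.

A standard normal variable lies in $[-1,1]$ with probability above $0.68$. By Bernstein's inequality and Borel–Cantelli, eventually at least $0.6M$ of the draws lie there, for every $s\le S$. If $|u|>\sqrt{\phi_j}$, all these draws enter $\nu_s(u)$ with the same sign, so $|\nu_s(u)|\ge0.2\sqrt M$. Hence

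$$
\min_{s\le S}\Psi_s\ge0.04\,M\,\mu\big(|u|>\sqrt{\phi_j}\big)\to\infty,
$$

and $\mathcal Q_j=0$ eventually. ∎

**Proof of Theorem 4.** At most $k_{\max}$ tests are run. By Theorem 3 and the choice of $f$, eventually the tests with $j\le k_1$ all accept, and the test with $j=k_1+1$, if run, rejects. ∎
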